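# Still No Tree: Perfect Hyperbolic Embeddings That Tree Metrics Cannot Match in Mean Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to obtain a hyperbolic representation of data is to fit a tree and then embed the tree. We ask how much mean average precision (MAP) the first step must lose in the worst case. For all large $n$, we construct $n$-vertex graphs that embed in $\mathbb H^4$ with MAP equal to 1, while every tree metric, with any number of Steiner nodes, has MAP at most $n^{-1/4+o(1)}$. In $\mathbb H^8$ the bound becomes $n^{-1/3+o(1)}$, and already in $\mathbb H^3$ it tends to zero. We prove that the exponent $1/4$ is optimal in dimension four, and that $1/3$ is optimal in every fixed dimension from eight on. In contrast, a graph with MAP 1 in $\mathbb H^2$ always has a tree with MAP $\Omega(\log^{-4}n)$. A graph with MAP 1 in a *Euclidean* space of fixed dimension always has a tree with MAP $\Omega(1)$.

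## 1 Introduction

Hyperbolic embeddings are a standard tool for representing hierarchical data [11, 13]. An embedding of a graph is commonly scored by its mean average precision, which records how well distances rank the neighbors of each vertex ahead of its non-neighbors.

Sonthalia and Gilbert [15], developing a suggestion of Sala et al. [13], advocate a metric first approach. They fit a tree with their algorithm TreeRep, and the tree can then be placed in hyperbolic space by Sarkar's construction [14]. On most of their graphs, the tree has higher MAP than embeddings optimized directly. As an explanation, they argue that fitting trees and fitting hyperbolic embeddings are equivalent at large scale. This suggests that a good enough tree-fitting algorithm could always compete with a low dimensional embedding.

We show that no tree-fitting algorithm can, and we bound the shortfall from both sides. Suppose that an $n$-vertex graph has an embedding with MAP 1 in one of the spaces below, with the dimension fixed and $n$ large.

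| Space | Some tree always has MAP | On some graph, every tree has MAP at most |
|---|---|---|
| $\mathbb R^k$ | $\Omega(1)$ | – |
| $\mathbb H^2$ | $\Omega(\log^{-4}n)$ | – |
| $\mathbb H^3$ | $\Omega(n^{-1/4}\log^{-3}n)$ | $(\log\log n)^{-1/5}$ |
| $\mathbb H^4$ | $\Omega(n^{-1/4}\log^{-3}n)$ | $n^{-1/4+o(1)}$ |
| $\mathbb H^k$, $5\le k\le7$ | $\Omega(n^{-1/3}\log^{-1}n)$ | $n^{-1/4+o(1)}$ |
| $\mathbb H^k$, $k\ge8$ | $\Omega(n^{-1/3}\log^{-1}n)$ | $n^{-1/3+o(1)}$ |

This determines the polynomial exponent for $k=2$, $k=4$ and all $k\ge 8$. We do not determine it for $k=3,5,6,7$, and we do not know whether the loss in $\mathbb H^2$ is bounded. The first row is perhaps the least expected: as measured by MAP, hyperbolic space can be much farther from trees than Euclidean space is.

Earlier comparisons of hyperbolic metrics with trees concern distances. Gromov [8] approximates $n$ points of a $\delta$-hyperbolic space by a tree with additive error $O(\delta\log n)$, which is tight in $\mathbb H^2$. Yim and Gilbert [18] and Yim [17] prove average-case versions. Alon et al. [1] study ordinal embeddings into trees, judged by the worst violated comparison. These bounds do not force MAP to be small, since MAP forgives a small fraction of bad pairs. Graphs defined by a hyperbolic distance threshold are studied in [2, 9]. We know of no earlier unbounded separation in MAP between trees and a hyperbolic space of fixed dimension. In technique, the closest work is that of Chan and Har-Peled [4] on incidences between points and balls.

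Section 2 gives definitions and the three results that we quote. Section 3 presents the hard graphs, and Section 4 the matching trees. Appendix A returns to the large scale argument, and Appendix B contains all proofs.

## 2 Preliminaries

Graphs $G=(V,E)$ have $n$ vertices, none of them isolated. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$.

**Definition 1.** For a distance $d$ on $V$, let $B_{v,u}=\{w\ne v: d(v,w)\le d(v,u)\}$. Set
$$\mathrm{AP}(v)=\frac1{\deg v}\sum_{u\in N(v)}\frac{|N(v)\cap B_{v,u}|}{|B_{v,u}|},\qquad \mathrm{MAP}=\frac1n\sum_v\mathrm{AP}(v).$$

**Definition 2.** A *tree metric* on $V$ is the path distance in a finite tree with nonnegative edge lengths whose nodes include $V$. Let $\mathrm{MAP}_{\rm tree}(G)$ be the largest MAP of a tree metric.

**Definition 3.** An injective map of $V$ into a metric space is a *perfect embedding* if its MAP is 1. Equivalently, each $v$ has a radius $r_v$ with $d(u,v)<r_v$ for $u\in N[v]$ and $d(u,v)>r_v$ for all other $u$.

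**Problem 1.** How small can $\mathrm{MAP}_{\rm tree}(G)$ be if $G$ has a perfect embedding in $\mathbb H^k$?

**Hyperbolic Space.** We use the half-space model $\{x\in\mathbb R^k:x_k>0\}$, and call $x_k$ the height of $x$. Here
$$2\cosh d(x,y)-2=\frac{|x-y|^2}{x_ky_k},\tag{2.1}$$
and hyperbolic balls are Euclidean balls. Also, $\mathbb H^k$ embeds isometrically in $\mathbb H^{k+1}$.

**Incidences and Separators.** We use the following results.

**Fact A** (Fox, Pach, Sheffer, Suk and Zahl [7, Theorem 1.1]). Consider a bipartite graph between $s$ points and $q$ points of $\mathbb R^j$, with adjacency defined by polynomial inequalities. If it contains no $K_{b,b}$, then for every $\varepsilon>0$ it has $O((sq)^{j/(j+1)+\varepsilon}+s+q)$ edges. The constant depends only on $j$, $b$, $\varepsilon$, and the number and degrees of the polynomials.

**Fact B** (Chan and Har-Peled [4, Corollary 3.14]). Suppose that the containment graph of $Z$ points and $Z$ balls has no $K_{t,t}$. Then it has $O(tZ)$ edges in $\mathbb R^2$, and $O(t^{2/3}Z^{4/3}+tZ)$ edges in $\mathbb R^4$. The constants are absolute.

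**Fact C** (Miller, Teng, Thurston and Vavasis [10]). Consider $s$ balls in $\mathbb R^k$, with no point in more than $\omega$ of them. One can delete $O_k(\omega^{1/k}s^{1-1/k})$ balls so that each component of the remaining intersection graph has at most $\frac{k+1}{k+2}s$ vertices.

The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on the dimension and, where present, on $\varepsilon$.

## 3 Limits of Tree Representation

Our first answer to Problem 1 is a construction.

**Theorem 1.** For $k\in\{3,4,8\}$ and all large $n$, there is a connected $n$-vertex graph $G$ with a perfect embedding in $\mathbb H^k$ such that
$$\mathrm{MAP}_{\rm tree}(G)\le\begin{cases}(\log\log n)^{-1/5},&k=3,\\ n^{-1/4+o(1)},&k=4,\\ n^{-1/3+o(1)},&k=8.\end{cases}$$
The shortest path metric of $G$ is 1-hyperbolic. The embedding can be chosen with all radii $r_v$ equal and all pairwise distances as large as desired.

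**Remark 1.** The bound covers every tree. It therefore applies to TreeRep, to neighbor joining and to any successor, whether the algorithm is given the graph, the embedding, or both.

All three graphs come from set systems.

**Definition 4.** Let $\mathcal R$ be a family of nonempty subsets of a set $P$ of size $M$. A *query graph* of $(P,\mathcal R)$ consists of a clique on $P$ and, for each $R\in\mathcal R$, any number of further vertices with neighborhood exactly $R$. These vertices are the *queries* of $R$.

The first idea is that heights let us realize certain quadratic inequalities in few dimensions.

**Lemma 1.** Let $k\ge3$. Suppose that each $p\in P$ is given a pair $(u,\gamma)\in\mathbb R^{k-1}\times\mathbb R$, and each $R\in\mathcal R$ a pair $(\xi,\beta)\in\mathbb R^{k-1}\times\mathbb R$ with $\xi_2\neq0$. Suppose that
$$F(p,R)=u_1^2+\langle u,\xi\rangle+\gamma\,\xi_2^2-\beta$$
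is negative when $p\in R$ and positive otherwise. Then every query graph of $(P,\mathcal R)$ has a perfect embedding in $\mathbb H^k$, with equal radii and arbitrarily large pairwise distances.

The second idea is that a query scores well in a tree only if its set resembles a ball of the tree. Fix a tree metric on a query graph. Balls of the tree are closed and centered at nodes. Define
$$\psi(R)=\max_B\frac{|R\cap B|^2}{|P\cap B|},$$
where $B$ ranges over the balls that meet $P$.

**Lemma 2.** If $v$ is a query of $R$ and $\varphi=\psi(R)/|R|$, then $\mathrm{AP}(v)\le\min\{\varphi(1+\ln|R|),\,2\sqrt\varphi\}$.

The balls of a tree are restricted in two ways. The first follows from a standard tree partition. The second is a form of the nesting behind Tamir's theorem on balanced matrices [16].

**Lemma 3.** For $1\le s\le2M$, there is a family of $O(M/s)$ subsets of $P$, each of size at most $2s$, with the following property. If a ball $B$ has $|P\cap B|\le s$, then three members of the family cover $P\cap B$.

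**Lemma 4.** Root the tree, and order $P$ by nonincreasing distance from the root. Let $P_p$ consist of $p$ and all later points. If two balls $B,B'$ contain $p$, then one of $B\cap P_p$ and $B'\cap P_p$ contains the other.

For $k=4$ and $k=8$, we apply Lemma 3 to thin random slabs in $\mathbb R^2$ and $\mathbb R^3$. Thin slabs are classical hard instances for range searching [5]. Erickson [6] squared a linear form to turn point–line incidences into halfspace containments in $\mathbb R^5$ (see [4, Remark 3.11]), and we use the same device. For $k=3$, we apply Lemma 4 to many nearly independent partitions of one set.

## 4 Matching Tree Constructions

Our second answer to Problem 1 is that the two polynomial exponents cannot be improved.

**Theorem 2.** Fix $k\ge2$. If $G$ has a perfect embedding in $\mathbb H^k$, then
$$\mathrm{MAP}_{\rm tree}(G)\gtrsim\begin{cases}\log^{-4}n,&k=2,\\ n^{-1/4}\log^{-3}n,&k\le4,\\ n^{-1/3}\log^{-1}n,&\text{every }k.\end{cases}$$
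If $G$ has a perfect embedding in $\mathbb R^k$, then $\mathrm{MAP}_{\rm tree}(G)\gtrsim1$.

Write $\Gamma=n\cdot\mathrm{MAP}_{\rm tree}(G)$ and $L=1+\log_2n$. Let $\omega$ be the clique number of $G$, and let $\operatorname{wt}(S)=\sum_{v\in S}1/\deg v$.

**Trees from Blocks.** Trees of depth two suffice. The next two lemmas hold for every graph.

**Lemma 5.** Let $X_1,X_2,\dots$ be disjoint vertex sets, and let $Y_1,Y_2,\dots$ be disjoint nonempty vertex sets. The two families may overlap. Then
$$\sum_i\sum_{x\in X_i}\frac{|N[x]\cap Y_i|^2}{|Y_i|\deg x}\le32\,\Gamma.$$
In particular, for disjoint cliques $Q_i$, which may be single vertices,
$$\sum_i|Q_i|\operatorname{wt}(Q_i)\le32\,\Gamma.\tag{4.1}$$

**Lemma 6.** Suppose that each vertex $u$ has a set $N'(u)\subseteq N(u)$ that is a union of at most $C$ cliques, and that $\sum_u\operatorname{wt}(N'(u))\ge n/2$. Then $\Gamma\gtrsim n/C$.

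**Blocks from Geometry.** For the remaining lemmas, $G$ is perfectly embedded in $\mathbb H^k$. Order $V$ by nondecreasing height, and let $N^+(x)$ be the set of later neighbors of $x$. An *arc* is a pair $(x,y)$ with $y\in N^+(x)$. Its tail is $x$ and its head is $y$.

**Lemma 7.** Each $N^+(v)$ is a union of at most $C_k$ cliques, where $C_k$ depends only on $k$. Moreover, $G$ is an intersection graph of balls in $\mathbb R^k$.

In Euclidean space the entire neighborhood is a union of $C_k$ cliques, which accounts for the difference between the two geometries. In hyperbolic space, separators still let us confine many arcs to small blocks.

**Lemma 8.** For every nonempty set $A$ of arcs, there are disjoint sets $X_i$ of tails, disjoint nonempty sets $Y_i$ of heads, a subset $A'\subseteq A\cap\bigcup_iX_i\times Y_i$, and a number $\Delta$ such that:

1. $|Y_i|\lesssim\omega$ for all $i$, and $|A'|\gtrsim|A|/L$;
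2. each vertex is the head of fewer than $2\Delta$ arcs of $A'$, and $\Delta\sum_i|Y_i|\lesssim|A'|$.

Small blocks give a good tree, and so does a large clique. Comparing the two trees gives the key estimate.

**Lemma 9.** We have $\omega\lesssim L\Gamma$ and $|E|\lesssim L^3\Gamma^2$.

This yields the exponent $1/3$. In low dimensions we refine the blocks further.

**Lemma 10.** Let $(k,\sigma)$ be $(2,0)$ or $(4,\frac12)$, and let $X,Y\subseteq V$ be nonempty. Suppose that at least a fraction $\pi>0$ of the pairs in $X\times Y$ are adjacent. Then there are $X^*\subseteq X$ and $Y^*\subseteq Y$ such that $Y^*\subseteq N[x]$ for all $x\in X^*$, and
$$|X^*|\gtrsim\pi^{1+\sigma}|X|,\qquad |Y^*|\gtrsim\pi^{1+\sigma}|Y|.$$

## 5 Broader Impact

Our results concern the worst case and do not contradict the experiments in [15]. They show that poor MAP from every tree-fitting method does not rule out a perfect low dimensional hyperbolic embedding. The hard graphs have a dense core and a large periphery, so data of this shape may be a useful test when choosing between the two approaches.

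## A Metric First Discussion

The justification in [15] rests on the fact that the asymptotic cone of $\mathbb H^k$ is a tree. Our examples lie in exactly this regime. For a fixed graph, the embedding of Lemma 1 has a parameter $\lambda\to0$, and all its distances equal $2\ln(1/\lambda)+O(1)$. A star therefore approximates it with multiplicative distortion tending to 1. However, adjacency is encoded in the $O(1)$ terms, which the asymptotic cone discards.

Theorem 1 bounds the MAP of the tree metric itself. If the tree has no tied distances, then any sufficiently accurate embedding of it has the same MAP. The theorem does not limit methods that use a tree only to initialize an optimization over coordinates.

## B Proofs

### B.1 Proofs for the Limits of Tree Representation

**Proof of Lemma 1.** For small $\eta>0$, define positions in $\mathbb R^{k-1}$ and weights by
$$U_p=(u_1,\eta^2u_2,\eta u_3,\dots,\eta u_{k-1}),\qquad w_p=1-4\eta^4\gamma,$$
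$$U_R=-\tfrac12(\xi_1,\eta^{-2}\xi_2,\eta^{-1}\xi_3,\dots,\eta^{-1}\xi_{k-1}),\qquad w_R=|U_R|^2+\beta.$$
As $\eta\to0$, we have $w_p\to1$ and $4\eta^4w_R\to\xi_2^2>0$. Hence the weights are eventually positive, and
$$|U_p-U_R|^2-w_pw_R=|U_p|^2+\langle u,\xi\rangle+4\eta^4\gamma w_R-\beta\longrightarrow F(p,R).$$
Fix $\eta$ so small that all these expressions have the signs of their limits.

Give each query the position and weight of its set. Perturb the positions so that they are all distinct and no sign changes. Then multiply the weights on $P$ by a large number, and divide the query weights by the same number. This preserves the mixed products of weights, makes products within $P$ large, and makes products between queries small. Thus the ratio
$$\frac{|U_v-U_{v'}|^2}{w_vw_{v'}}$$
is below 1 for adjacent vertices and above 1 for all other distinct pairs.

Such product rules are a known proxy for hyperbolic thresholds [3]. Place $v$ at $(U_v,\lambda w_v)\in\mathbb H^k$. By (2.1), $\lambda^2(2\cosh d(v,v')-2)$ converges to the ratio above as $\lambda\to0$. For small $\lambda$ the embedding is therefore perfect, with the common radius $r$ given by $2\cosh r-2=\lambda^{-2}$. The ratios are positive, so every distance is $2\ln(1/\lambda)+O(1)$. ∎

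**Proof of Lemma 2.** List $R$ by distance from $v$, and let $B$ be the ball about $v$ whose radius is the distance to the $i$th element. Since $|R\cap B|\ge i$, the $i$th term of the sum defining $\mathrm{AP}(v)$ is at most
$$\frac{|R\cap B|}{|P\cap B|}\le\min\Big\{1,\frac{\psi(R)}i\Big\}\le\sqrt{\frac{\psi(R)}i}.$$
Now use $\sum_{i\le|R|}1/i\le1+\ln|R|$ and $\sum_{i\le|R|}i^{-1/2}\le2\sqrt{|R|}$. ∎

**Proof of Lemma 3.** Root the tree and process it from the leaves upward. Mark a node if its subtree contains more than $s$ unclaimed points of $P$, and let it claim them. This marks at most $M/s$ nodes. Then mark all lowest common ancestors of marked nodes, which at most doubles their number. After the marked nodes are deleted, each component contains at most $s$ points of $P$ and is adjacent to at most two marked nodes.

Pack the point sets of the components into at most $M/s+1$ groups of size at most $2s$. For each marked $z$, let $S_z$ be the largest set of the form $P\cap B(z,r)$ with at most $s$ elements, or the empty set if there is none. The family consists of the groups and the sets $S_z$.

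Let $B=B(c,r)$ have $|P\cap B|\le s$. If $c$ is marked, then $P\cap B\subseteq S_c$. Otherwise, consider $p\in P\cap B$ outside the component of $c$. The path from $c$ to $p$ visits a marked node $z$ adjacent to this component. Then $p\in B(z,r-d(c,z))\subseteq B$, so $p\in S_z$. Thus one group and two sets $S_z$ suffice. ∎

**Proof of Lemma 4.** Let $B=B(c,r)$ contain $p$, and let $z$ be the lowest common ancestor of $c$ and $p$. Put $r'=r-d(c,z)+d(p,z)$, so that $r'\ge2d(p,z)$.

If $q\in P_p$ lies in the subtree of $z$, then $d(z,q)\le d(z,p)$, so $q$ belongs to both $B$ and $B(p,r')$. If $q$ lies outside this subtree, then the paths from $c$ and from $p$ to $q$ both visit $z$, so $d(c,q)-r=d(p,q)-r'$. Hence $B\cap P_p=B(p,r')\cap P_p$. Balls about $p$ are nested. ∎

**Proof of Theorem 1.** Every query graph is connected. To see that it is 1-hyperbolic, compare it with a star whose edges have length $1/2$ to $P$ and length $3/2$ to the queries. Each graph distance is smaller than the star distance by an amount in $[0,1]$. A difference of two Gromov products,
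$$(x,y)_w-(x,z)_w=\tfrac12\big(d(w,y)+d(x,z)-d(w,z)-d(x,y)\big),$$
therefore changes by at most 1. Since the star is 0-hyperbolic, the claim follows. It remains to construct the set systems.

**Case 1: $k=4$ or $k=8$.** Put $j=2$ or $j=3$, respectively. Fix $\varepsilon\in(0,\frac1{10})$, and let
$$M=\lfloor n^{(j+1)/(2j)}\rfloor,\qquad\rho=M^{-2/(j+1)-\varepsilon}.$$
Let $P$ consist of $M$ independent uniform points of $[0,1]^j$. Independently, choose $M$ uniform vectors $a\in[\frac18,\frac14]^j$. Define
$$\ell_a(x)=x_1-a_1-\sum_{i=2}^ja_ix_i,\qquad R_a=\{x\in P:|\ell_a(x)|<\rho\}.$$
For large $n$, each slab $|\ell_a|<\rho$ has volume $2\rho$ in the cube. By the Chernoff bound, with probability tending to 1 all sets satisfy
$$|R_a|\ge\rho M=M^{(j-1)/(j+1)-\varepsilon}.\tag{B.1}$$

*The embedding.* Almost surely, no point lies on the boundary of a slab. Expand $\ell_a(x)^2-\rho^2$ as a polynomial in $x$. It contains the terms $x_1^2$, $a_2^2x_2^2$ and $-2a_2x_1x_2$. Take $\gamma=x_2^2$, $\beta=\rho^2-a_1^2$, and
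$$u=(x_1,\,-2x_1x_2,\,x_2)\quad\text{or}\quad u=(x_1,\,-2x_1x_2,\,x_2,\,x_3,\,x_1x_3,\,x_2x_3,\,x_3^2).$$
Let $\xi$ list the coefficients of the entries of $u$. Then $\xi_2=a_2\neq0$ and $F=\ell_a(x)^2-\rho^2$. Lemma 1 applies with $k=4$ or $k=8$.

*No large bicliques.* Let $b=\lceil2/\varepsilon\rceil$. We bound the probability that $b$ specified slabs all contain $b+j+1$ specified points. Some $j+1$ of these points, say $x^0,\dots,x^j$, maximize
$$W=|\det((1,x^0),\dots,(1,x^j))|.$$
We take a union bound over the $O(1)$ choices of these points, and condition only on their positions. Almost surely $W>0$.

If they are maximizers, then by Cramer's rule each of the other $b$ points lies in $\{x^0+\sum_{i\ge1}c_i(x^i-x^0):|c_i|\le1\}$. This set has volume $2^jW$.

Let $\Omega$ be the set of $a$ whose slab contains $x^0,\dots,x^j$. The cone
$$\{\theta(-a_1,1,-a_2,\dots,-a_j):a\in\Omega,\ 0<\theta\le1\}$$
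has volume $\operatorname{vol}(\Omega)/(j+1)$. It lies in $\{w\in\mathbb R^{j+1}:|\langle w,(1,x^i)\rangle|<\rho\text{ for all }i\}$, which has volume $(2\rho)^{j+1}/W$. So $\operatorname{vol}(\Omega)\lesssim\rho^{j+1}/W$.

By independence, the probability is $\lesssim W^b(\rho^{j+1}/W)^b=\rho^{(j+1)b}$. The expected number of such bicliques is therefore
$$\lesssim M^{2b+j+1}\rho^{(j+1)b}=M^{(j+1)(1-\varepsilon b)}\longrightarrow0.$$
Fix an outcome with no such biclique that satisfies (B.1).

*Rich slabs.* Suppose that $S\subseteq P$ has at most $2s$ points, and that $q$ of the slabs each contain at least $t/3$ points of $S$. Fact A gives $qt\lesssim M^{2\varepsilon}(qs)^{j/(j+1)}+q+s$. For $t$ above a constant $t_0$, the term $q$ can be absorbed on the left. Since $j\le3$, we obtain
$$q\lesssim M^{8\varepsilon}\frac{s^j}{t^{j+1}}+\frac st.\tag{B.2}$$

*Every tree fails.* Distribute $n-M$ queries as evenly as possible among the slabs, and fix any tree metric. For each slab choose a ball $B$ attaining $\psi(R_a)$. Classify the slabs by the powers of two $t,s$ with
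$$t\le|R_a\cap B|<2t,\qquad s/2<|P\cap B|\le s.$$
There are $O(\log^2M)$ classes. In each class, $t\le s\le2M$ and $\psi(R_a)\le8t^2/s$.

If $t\le t_0$ or $t^2\le s$, then $\psi(R_a)\lesssim1$. In any other class, each slab contains at least $t/3$ points of one of the $O(M/s)$ sets of Lemma 3. By (B.2), the sum of $\psi$ over such a class is
$$\lesssim\frac{t^2}s\cdot\frac Ms\Big(M^{8\varepsilon}\frac{s^j}{t^{j+1}}+\frac st\Big)=M\Big(M^{8\varepsilon}\frac{s^{j-2}}{t^{j-1}}+\frac ts\Big)\le2M^{1+8\varepsilon}.$$
The last step holds because $s^{j-2}/t^{j-1}$ equals $1/t$ or $s/t^2$. Hence $\sum_a\psi(R_a)\lesssim M^{1+8\varepsilon}\log^2M$.

Each slab has at most $n/M$ queries. We bound $\mathrm{AP}$ by 1 on $P$ and by Lemma 2 on the queries. With (B.1), this gives
$$\mathrm{MAP}\le\frac Mn+\frac{1+\ln M}{M}\sum_a\frac{\psi(R_a)}{|R_a|}\lesssim n^{-(j-1)/(2j)+10\varepsilon}.$$
The number $(j-1)/(2j)$ is $1/4$ or $1/3$. Letting $\varepsilon$ tend to zero slowly enough with $n$ completes this case.

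**Case 2: $k=3$.** For an integer $D\ge2$, put $q=D^3$ and $J=q^D$. Let
$$P=\{0,\dots,J-1\}\times\{0,1\}^J,\qquad M=J2^J.$$
Write its points as $(v,z)$ with $z=(z_0,\dots,z_{J-1})$. For $1\le i\le D$, let $\Pi_i$ be the partition of $P$ into the sets
$$R=\{(v,z):\ l\le v\le r,\ \ z_h=\zeta_h\text{ for all }h\ge l\}.$$
Here $l$ is a multiple of $q^i$, $r=l+q^i-1$, and $\zeta_l,\dots,\zeta_{J-1}$ are bits. Note that $|R|=q^i2^l$. Let $\mathcal R$ consist of the parts of all $D$ partitions.

*The embedding.* We use exponential coordinates to encode several inequalities in one, as in [12]. Put $K=4^{2J+2}$. To a point and a part, assign
$$x=\sum_hz_hK^h,\qquad y=4^v,\qquad\gamma=K^{-2v},$$
$$a=\sum_{h\ge l}\zeta_hK^h,\qquad\alpha=4^{r+1/2}K^{2l-1},\qquad b=4^{2r+1}K^{2l-1}.$$
Then
$$\frac{(x-a)^2+\alpha y+\gamma\alpha^2}b=\frac{(x-a)^2}b+4^{v-r-1/2}+K^{2(l-v)-1}.$$
If $(v,z)\in R$, then $|x-a|\le2K^{l-1}$, so the three terms are at most $1/K$, $1/2$ and $1/K$. Their sum is less than 1. If $(v,z)\notin R$, then one term exceeds 1:

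- If $z_h\ne\zeta_h$ for some $h\ge l$, then $|x-a|\ge K^l/2$, and the first term is at least $K/4^{2r+2}>1$.
- If $v>r$, then the second term is at least 2.
- If $v<l$, then the third term is at least $K$.

So Lemma 1 applies with $u=(x,y)$, $\xi=(-2a,\alpha)$ and $\beta=b-a^2$.

*Near independence.* Fix $i<i'$. Let $R\in\Pi_i$ and $R'\in\Pi_{i'}$ be the parts containing a point $p$, with left endpoints $l\ge l'$. Call $p$ *exceptional* if $l=l'$. There are $Mq^{i-i'}\le M/q$ exceptional points. For any other $p$ we have $l-l'\ge q$, and so
$$|R\cap R'|=q^i2^{l'}\le\min\{|R|,|R'|\}/q.\tag{B.3}$$

*Every tree fails.* Fix a tree metric on any query graph of this system, and put $c=D^{-1/2}$. Call $R$ *good* if $\psi(R)\ge c|R|$. A ball $B_R$ attaining $\psi(R)$ then satisfies
$$|R\cap B_R|\ge c|R|,\qquad|P\cap B_R|\le|R|/c.$$
Let $E_R$ be the first half of $R\cap B_R$, rounded up, in the order of Lemma 4. Then $|E_R|\ge c|R|/2$, and each $p\in E_R$ has $|R\cap B_R\cap P_p|\ge c|R|/2$. Let $E_i$ be the union of the sets $E_R$ over good $R\in\Pi_i$.

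We show that the sets $E_i$ are almost disjoint. Say that a good part $R'$ *absorbs* $R$ if $|R\cap B_{R'}|\ge c|R|/2$. If $p\in E_R\cap E_{R'}$, then by Lemma 4 one of $R,R'$ absorbs the other.

The parts of one partition are disjoint. So those absorbed by a given $R'$ have total size at most $\frac2c|P\cap B_{R'}|\le2|R'|/c^2$. By (B.3), they contain at most $2|R'|/(c^2q)$ non-exceptional points of $R'$. We sum over $R'$, once for each direction of absorption between $\Pi_i$ and $\Pi_{i'}$, and obtain
$$|E_i\cap E_{i'}|\le\frac Mq+\frac{4M}{c^2q}\le\frac{5M}{D^2}.$$
It follows that $\sum_i|E_i|\le M+\sum_{i<i'}|E_i\cap E_{i'}|\le4M$. Hence the good parts have total size at most $8M\sqrt D$. All parts together have total size $DM$.

Given $n$, take the largest $D$ with $(D+1)M\le n$. Then $\log\log n\lesssim D\log D$. Give each part $(n-M)|R|/(DM)\ge1$ queries, rounding up or down so that the total is $n-M$. Rounding at most doubles each number, so at most $16n/\sqrt D$ queries belong to good parts. By Lemma 2, every other query has $\mathrm{AP}\le2\sqrt c$. Therefore
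$$\mathrm{MAP}\le\frac1D+\frac{16}{\sqrt D}+\frac2{D^{1/4}},$$
which is below $(\log\log n)^{-1/5}$ for large $n$. ∎

### B.2 Proofs for the Matching Tree Constructions

**Proof of Lemma 5.** Color the vertices red or blue, independently and uniformly. Take a root with a Steiner child $c_i$ at distance 10 for each $i$. Attach the blue vertices of $Y_i$ to $c_i$ by edges of length 1, and the red vertices of $X_i$ by edges of length 2. Attach all remaining vertices to the root by edges of length 10.

Let $x\in X_i$ have $Z$ blue neighbors in $Y_i$. If $x$ is red, then the other vertices within distance 3 of $x$ are exactly the blue vertices of $Y_i$. So $\mathrm{AP}(x)\ge Z^2/(|Y_i|\deg x)$. The variable $Z$ is independent of the color of $x$, and $\mathbb EZ^2\ge|N(x)\cap Y_i|^2/4$. Taking expectations gives
$$\sum_i\sum_{x\in X_i}\frac{|N(x)\cap Y_i|^2}{|Y_i|\deg x}\le8\Gamma.$$
As a special case, let the $Y_i$ be all the singletons, and assign each vertex to one of its neighbors. This gives $\operatorname{wt}(V)\le8\Gamma$.

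The lemma follows from these two bounds and $|N[x]\cap Y_i|^2\le2|N(x)\cap Y_i|^2+2$. For (4.1), take $X_i=Y_i=Q_i$. ∎

**Proof of Lemma 6.** We remove cliques one at a time. Let $S$ be the set of remaining vertices. Removing one vertex lowers $\sum_u\operatorname{wt}(N'(u)\cap S)$ by at most 1. So while fewer than $n/4$ vertices have been removed, this sum is at least $n/4$. Some $N'(u)\cap S$ then contains a clique $Q$ with $\operatorname{wt}(Q)\ge1/(4C)$, and we remove it. At the end, $\sum_Q|Q|\operatorname{wt}(Q)\ge n/(16C)$. Apply (4.1). ∎

**Proof of Lemma 7.** We use the standard cone argument for nearest neighbor graphs. Cover $\mathbb R^k$ by $C_k$ Euclidean cones with apex $v$, each of angular diameter at most $60^\circ$. Let $u,u'\in N^+(v)$ be distinct points in one cone, with $|u'-v|\le|u-v|$. Then $|u-u'|\le|u-v|$. Since $u'$ is at least as high as $v$, (2.1) gives $d(u,u')\le d(u,v)<r_u$. Thus $u$ and $u'$ are adjacent.

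For the second claim, give each $v$ the closed hyperbolic ball of radius $r_v/2$. Adjacent vertices have $d(u,v)<\min(r_u,r_v)$, so their balls meet. Non-adjacent vertices have $d(u,v)>\max(r_u,r_v)$, so their balls are disjoint. ∎

**Proof of Lemma 8.** Group the heads by the number of arcs of $A$ that they receive. For some power of two $\Delta$, the set $Y$ of heads whose count lies in $[\Delta,2\Delta)$ receives at least $|A|/L$ arcs. Thus $\Delta|Y|\ge|A|/(2L)$.

By Lemma 7, Fact C applies to every induced subgraph of $G$. Starting from $G[Y]$, apply it recursively to each component with more than $K\omega$ vertices. When a component of size $s$ is split, charge $O((\omega/s)^{1/k})$ to each of its vertices to pay for the deletions. The sizes seen by one vertex decrease geometrically and exceed $K\omega$, so its total charge is $O(K^{-1/k})$. For a suitable $K=K(k)$, at most half of $Y$ is deleted. Let the $Y_i$ be the remaining components. They receive at least $\Delta|Y|/2$ arcs.

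A clique meets at most one $Y_i$, so each $N^+(x)$ meets at most $C_k$ of them. Put each tail $x$ in the set $X_i$ for which it sends the most arcs of $A$ to $Y_i$. Let $A'=A\cap\bigcup_iX_i\times Y_i$. Then $|A'|\ge\Delta|Y|/(2C_k)$, which gives both claims. ∎

**Proof of Lemma 9.** Apply Lemma 8 to all $|E|$ arcs. Let $t_x$ count the arcs of $A'$ with tail $x$. Lemma 5 and the Cauchy–Schwarz inequality give
$$\Gamma\gtrsim\frac1\omega\sum_x\frac{t_x^2}{\deg x}\ge\frac{|A'|^2}{2\omega|E|}\gtrsim\frac{|E|}{\omega L^2}.\tag{B.4}$$
A maximum clique $Q$ has $\operatorname{wt}(Q)\ge\omega^2/(2|E|)$, again by Cauchy–Schwarz. So (4.1) gives $\Gamma\gtrsim\omega^3/|E|$. Multiplying this by (B.4) yields $\omega\lesssim L\Gamma$. Substituting back into (B.4) yields $|E|\lesssim L^3\Gamma^2$. ∎

**Proof of Lemma 10.** For $x\in X$, the hyperbolic ball of radius $r_x$ about $x$ is a Euclidean ball. It contains exactly the vertices of $N[x]$ and has no vertex on its boundary. Replace each such ball by $|Y|$ slightly perturbed copies, and each point of $Y$ by $|X|$ slightly perturbed copies, without changing any containment. There are now $Z=|X||Y|$ objects on each side, and at least $\pi Z^2$ containments.

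Let $t$ be the largest integer for which a $K_{t,t}$ occurs, so $1\le t\le Z$. Fact B, applied with $t+1$, gives $\pi Z^2\lesssim tZ$ when $k=2$, and $\pi Z^2\lesssim t^{2/3}Z^{4/3}$ when $k=4$. Thus $t\gtrsim\pi^{1+\sigma}Z$. The copies in this $K_{t,t}$ come from at least $t/|Y|$ vertices of $X$ and at least $t/|X|$ vertices of $Y$. Take these as $X^*$ and $Y^*$. ∎

**Proof of Theorem 2.**

**Case 1: $\mathbb R^k$.** The cone argument of Lemma 7 now needs no condition on heights. So all of $N(v)$ is a union of $C_k$ cliques. Since $\sum_u\operatorname{wt}(N(u))=n$, Lemma 6 gives $\Gamma\gtrsim n$.

**Case 2: $\mathbb H^k$ for any fixed $k$.** By (4.1), Cauchy–Schwarz and Lemma 9,
$$\Gamma\gtrsim\operatorname{wt}(V)\ge\frac{n^2}{2|E|}\gtrsim\frac{n^2}{L^3\Gamma^2}.$$
Hence $\Gamma\gtrsim n^{2/3}/L$.

**Case 3: $\mathbb H^2$ and $\mathbb H^4$.** This also covers $\mathbb H^3\subset\mathbb H^4$. Summing over all arcs, we have
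$$\sum_{(x,y)}\frac1{\deg x}+\sum_{(x,y)}\frac1{\deg y}=n.$$
If the second sum is at least $n/2$, then Lemma 6 with $N'=N^+$ gives $\Gamma\gtrsim n$, and we are done.

Otherwise, for some power of two $m$, the tails in $X=\{x:m\le\deg x<2m\}$ contribute at least $n/(2L)$ to the first sum. Then $|X|\ge n/(2L)$, and the set $A$ of arcs with tails in $X$ has size at least $mn/(2L)$. By (4.1), $\Gamma\gtrsim\operatorname{wt}(X)\gtrsim n/(Lm)$. Together with Lemma 9, this gives
$$\frac m\omega\gtrsim\frac n{L^2\Gamma^2}.\tag{B.5}$$

Apply Lemma 8 to $A$. Write $|A'|=\theta mn$, so that $L^{-2}\lesssim\theta\le2$, and put $\eta=(\theta m/\omega)^\sigma$. We extract pairs $(X^*,Y^*)$ one at a time. Let $X_i'\subseteq X_i$ and $Y_i'\subseteq Y_i$ be the parts not yet used, and let $e_i$ count the arcs of $A'$ in $X_i'\times Y_i'$.

While $\sum_ie_i\ge|A'|/2$, averaging gives an index $i$ with $e_i>0$ and
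$$e_i\ge\frac{|A'|}4\Big(\frac{|X_i'|}n+\frac{|Y_i'|}{\sum_h|Y_h|}\Big).$$
For this index, $e_i/|X_i'|\gtrsim\theta m$ and $e_i/|Y_i'|\gtrsim\Delta$. Since $|Y_i'|\lesssim\omega$, the density $\pi=e_i/(|X_i'||Y_i'|)$ satisfies $\pi\gtrsim\theta m/\omega$. Lemma 10 gives $X^*\subseteq X_i'$ and $Y^*\subseteq Y_i'$ with
$$|X^*|\gtrsim\eta\Delta,\qquad|Y^*|\gtrsim\eta\theta m.$$
Remove $X^*$ from $X_i'$ and $Y^*$ from $Y_i'$. The number of arcs lost is at most
$$2m|X^*|+2\Delta|Y^*|\lesssim\frac{|X^*||Y^*|}{\eta\theta}.$$

When the process stops, at least $|A'|/2$ arcs have been lost, so $\sum|X^*||Y^*|\gtrsim\eta\theta|A'|$. The sets $X^*$ are disjoint, as are the sets $Y^*$. Lemma 5 therefore gives
$$\Gamma\gtrsim\frac1m\sum|X^*||Y^*|\gtrsim\theta^{2+\sigma}\Big(\frac m\omega\Big)^\sigma n.$$
For $k=2$, this reads $\Gamma\gtrsim n/L^4$. For $k=4$, inserting (B.5) gives $\Gamma^2\gtrsim n^{3/2}/L^6$, that is, $\Gamma\gtrsim n^{3/4}/L^3$. Dividing by $n$ gives the stated bounds. ∎
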